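\documentclass[10pt,twocolumn]{article}
\usepackage[margin=1.6cm]{geometry}
\usepackage{times,amsmath,amssymb,amsthm,algorithm,algorithmic}

\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{theorem}{Theorem}

\newcommand{\defterm}[1]{\underline{\textit{#1}}}
\newcommand{\nm}[1]{\mathit{#1}}
\newcommand{\DD}{\mathbb{D}}
\newcommand{\EE}{\mathcal{E}}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{Near-Optimal HTN Acting: A Computable Lookahead Horizon\\
for Ground Tail-Recursive Domains with Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A Hierarchical Task Network (HTN) actor refines tasks as it acts, and
recovers from failure by switching to methods that it has not yet tried.
Its chance of success therefore depends on a record of untried methods
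that can grow without bound, even when the task network stays small. We
ask how far the actor must look ahead to be nearly optimal. We consider
ground, partially ordered domains whose task networks are bounded in size,
as happens under tail recursion, and finite-state environments that may be
both random and adversarial. We prove that if recovery may \emph{jump} to
any blocked ancestor task, then one can compute a horizon that loses at
most $\eps$ in success probability. The same horizon works from every
configuration, and in every environment whose non-zero probabilities are
at least a given $p$. Hence a simulator suffices for near-optimal acting.
If recovery must instead be depth-first, no algorithm can approximate the
optimal success probability, even with networks of two tasks. We also show
that the size bound cannot be dropped, and that approximation cannot be
strengthened to deciding whether the optimum is~1. These are computability
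results; we give no bound on running time.
\end{abstract}

\section{Introduction}

Hierarchical Task Network (HTN) planning \cite{erol} and
Belief-Desire-Intention (BDI) agent programming \cite{canplan} both achieve
tasks by refining them with a library of recipes. De Silva's formalism of
\emph{HTN acting} \cite{desilva} joins the two: it keeps the partially
ordered recipes of HTNs, and adds BDI-style recovery, in which a blocked
refinement is replaced by an untried one. The formalism says which
executions are allowed. It leaves open how to choose among them, and
proposes adding lookahead as a next step. It also allows an unusual kind of
recovery, called a \emph{jump}, which abandons a task for an alternative
higher in the hierarchy before the task's own alternatives are exhausted.
We show that jumps make the difference between being able to compute how
much lookahead is enough and being unable to do so.

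Choosing well is a central aim of work on combining planning with acting
\cite{gnt}. The CANPlan language \cite{canplan} calls an HTN planner at
points chosen by the programmer. The Refinement Acting Engine (RAE) takes
advice from the sampling planner UPOM, which is proved to converge
asymptotically in static domains, assuming that refinement is finite
\cite{upom}. Both systems recover depth-first. For planning, the standard
way to allow loops while keeping a finite search space is tail recursion
\cite{alford}. Recovery removes this finiteness: each pass through a loop
can leave an untried method behind, and all of these may later be needed.

There has been much work on infinite stochastic systems. Etessami and
Yannakakis \cite{ey} showed that values of recursive Markov decision
processes cannot be approximated, so a stack of alternatives is a serious
obstacle. Systems that are monotone for a well-quasi-order, such as lossy
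channel systems, have decidable coverability under mild effectiveness
conditions \cite{aj,fs}. Their probabilistic versions have been analysed
using finite attractors created by random losses \cite{bbs}, or using
\emph{decisiveness}, which says that runs almost surely either succeed or
lose all chance of succeeding \cite{decisive,taming}. Faure, Finkel and Ye
\cite{ffy} study Markov chains beyond decisiveness, and Abdulla et al.\
\cite{vassmdp} study qualitative questions for controlled vector addition
systems. An HTN actor loses alternatives only by its own choice, and may go
on collecting them forever with success still possible. We can therefore
assume neither a finite attractor nor decisiveness under all policies.

Our main contribution is an algorithm that computes a sufficient lookahead
horizon for ground HTN acting with jumps and bounded task networks
(Theorem~\ref{thm:main}). The horizon depends on the environment's
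probabilities only through a lower bound on those that are non-zero, and it
yields a near-optimal actor that needs only a simulator
(Theorem~\ref{thm:actor}). The proof rests on the fact that, with jumps,
the optimal success probabilities of all configurations form a
\emph{well-ordered} set of reals. We show that any such set can be rounded
to finitely many levels without breaking the optimality inequalities, which
gives finite certificates of near-optimality. We also prove that jumps,
the size bound, and the restriction to approximation are each necessary
(Theorems~\ref{thm:gap} and~\ref{thm:one}).

\section{Background: HTN Acting}
\label{sec:back}

We use the ground fragment of \cite{desilva} that has action preconditions
and positive ordering constraints.

A \defterm{task network} $d$ is a finite set $N$ of positive integers,
called \emph{labels}, with a strict partial order on $N$ and a task for
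each label. A label is \defterm{primary} if it is minimal in the order. We
sometimes refer to a label by its task. A \defterm{domain} $\DD$ consists
of a finite set $\Omega$ of states and a finite set of tasks. Each task is
either an \emph{action} $a$, with a precondition
$\nm{pre}(a)\subseteq\Omega$, or a \emph{non-primitive} task $t$, with a
finite set $\nm{Me}(t)$ of \emph{methods}. A method is a non-empty task
network. We write $t\to t_1\cdot t_2\mid t_3\cdot t_4$ to list totally
ordered methods for $t$.

Let $S\subseteq N$ be non-empty and let $m$ be a method. The network
$d[S/m]$ is obtained by removing $S$ and adding a copy of $m$ on the
smallest labels outside $N\setminus S$. We denote these labels by $S_m$. A
remaining label precedes (resp.\ follows) the labels in $S_m$ exactly when
it preceded (resp.\ followed) every label in $S$.

A \defterm{couple} is a pair $\langle S,D\rangle$, where $S\subseteq N$ is
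non-empty and $D$ is a set of methods. It records the unfinished
descendants $S$ of a reduced task, and that task's untried methods $D$. A
\defterm{configuration} is a triple $c=\langle d,\omega,R\rangle$, where
$\omega\in\Omega$ and $R$ is a finite sequence of couples, oldest first. It
is \emph{initial} if $R$ is empty, and \emph{final} if $N$ is empty. A set
$S$ is \defterm{blocked} in $c$ if it contains a primary label, and each of
its primary labels is an action $a$ with $\omega\notin\nm{pre}(a)$ or a
non-primitive task without methods.

\begin{definition}[Execution (adapted from \cite{desilva})]\label{def:exec}
An \defterm{execution} of $\langle d,\omega,R\rangle$ produces a pair
$\langle d',R'\rangle$ in one of the following ways.
\begin{itemize}
\item \emph{Reduction.} Choose a primary label $x$ with a non-primitive
task $t$, and $m\in\nm{Me}(t)$. Set $d'=d[\{x\}/m]$, replace $x$ by $S_m$
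in every couple, and append $\langle S_m,\nm{Me}(t)\setminus\{m\}\rangle$.
\item \emph{Action.} Choose a primary label $x$ with an action $a$ such
that $\omega\in\nm{pre}(a)$. Remove $x$ from $d$ and from every couple, and
drop the couples that have no labels left.
\item \emph{Replacement.} Choose a couple $\langle S,D\rangle$ at some
position of $R$, with $S$ blocked, and $m\in D$. Set $d'=d[S/m]$. The
chosen couple becomes $\langle S_m,D\setminus\{m\}\rangle$. Each older
couple $\langle S',D'\rangle$ with $S'\supseteq S$ becomes
$\langle (S'\setminus S)\cup S_m,D'\rangle$. Any other couple that meets
$S$ is dropped.
\item \emph{Waiting.} Leave $d$ and $R$ unchanged.
\end{itemize}
The \emph{type} of the execution is $\mathsf{red}$, the action $a$,
$\mathsf{rep}$, or $\mathsf{wait}$, respectively.
\end{definition}

A replacement is a \defterm{jump} if some newer couple
$\langle S',D'\rangle$ has $S'\subseteq S$ and $D'\neq\emptyset$. Acting is
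\defterm{depth-first} if jumps are forbidden. Jumps are allowed unless we
say otherwise. In \cite{desilva}, executed actions stay in the couples, and
set inclusion shows which couples are ancestors of which. We keep this
information in the order of $R$ instead, and we omit the couples of
finished tasks and the top-level couple, none of which can be replaced.

\subsection*{A Running Example}

A rover must relay data to an orbiter, using the methods
\[
\nm{relay}\to \nm{tx}\cdot\nm{conf}\mid \nm{burst}\cdot\nm{conf}
\mid \nm{drive}\cdot\nm{relay},
\]
which we call $m_1,m_2,m_3$. The states are $\nm{mobile}$ (the initial
one), $\nm{deployed}$, $\nm{acked}$ and $\nm{dead}$. Driving requires
$\nm{mobile}$ and preserves it, and $\nm{conf}$ requires $\nm{acked}$. The
transmissions $\nm{tx}$ and $\nm{burst}$ are applicable in $\nm{mobile}$
and $\nm{deployed}$, and each leads to $\nm{acked}$ with probability $1/2$.
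Otherwise $\nm{tx}$ leaves the antenna $\nm{deployed}$, and $\nm{burst}$
leaves the radio $\nm{dead}$.

Without recovery, the best success probability is $1/2$. With depth-first
recovery it is $3/4$: once $\nm{tx}$ fails, the rover must try $\nm{burst}$
before it may use an older couple. With jumps, the rover can drive $j$
times, try all $j+1$ copies of $m_1$, and keep $m_2$ for last. This
succeeds with probability $1-2^{-(j+2)}$. The supremum is 1, no policy
attains it, and approaching it takes arbitrarily many couples, although the
network never has more than two tasks.

\section{Preliminaries and Assumptions}
\label{sec:prelim}

We do not treat variables, state-constraints, negated ordering constraints,
or the arrival of new top-level tasks. Exogenous events will act on the
state. Our remaining assumption is a \defterm{size bound} $B$: executions
that would produce more than $B$ tasks are disallowed. Let $X_B$ be the set
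of all configurations, reachable or not, whose labels lie in
$\{1,\ldots,B\}$. It is closed under allowed executions. It is infinite,
because the length of $R$ is not bounded. We write $B=\infty$ when no bound
is imposed.

A domain is \defterm{tail-recursive} (cf.\ \cite{alford}) if its tasks can
be given integer ranks, 0 for actions and positive otherwise, as follows.
Every task in a method for $t$ has smaller rank than $t$, except that a
task ordered after all the others may have the same rank as $t$. The next
proposition shows that in such a domain the size bound costs nothing, even
with recovery.

\begin{proposition}\label{prop:tail}
Let a tail-recursive domain have ranks at most $r$ and methods of size at
most $k$, with $k\geq1$. Any configuration reachable with $B=\infty$ from
an initial configuration with $s$ tasks has at most $sk^r$ tasks.
\end{proposition}
\begin{proof}
Consider the decomposition forest of the run. A reduction gives children to
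a leaf, and a replacement discards the descendants of a node and gives it
new children. The network consists of the unexecuted leaves, and each
couple holds those below one inner node. We show by induction on height
that a node of rank $\rho$ has at most $k^\rho$ unexecuted leaves in its
subtree. This is clear for a leaf. Suppose the node has a child of rank
$\rho$ that has been reduced. That child was primary when it was reduced,
so its siblings were finished. They then had no couples, so they have
remained finished, and the bound for the child applies. Otherwise each of
the at most $k$ children contributes at most $k^{\rho-1}$ leaves.
\end{proof}

We rely on four published results.
\begin{itemize}
\item \emph{Higman's lemma} \cite{higman}. In any infinite sequence of
words over a finite alphabet, some word is a subsequence of a later one.
\item \emph{Tarski's theorem} \cite{tarski}. The first-order theory of the
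ordered field of reals is decidable.
\item \emph{The gap theorem} \cite{cl,mhc}. For any fixed
$\theta\in(0,1/2)$, no algorithm distinguishes the rational probabilistic
finite automata that accept some word with probability above $1-\theta$
from those that accept every word with probability at most $\theta$.
\item \emph{Undecidability of boundedness} \cite{dfs,mayr}. A \emph{reset
machine} is a nondeterministic finite automaton with counters over
$\mathbb{N}$, initially zero. Each transition increments a counter,
decrements a positive counter, or resets a counter to zero. It is
undecidable whether the reachable counter values are bounded.
\end{itemize}

\section{A Formalism for Optimal HTN Acting}

We now say how the state changes, and what it means to act well. Let
$\Lambda$ be a finite non-empty set of \emph{disturbances}. These represent
interference for which no probabilities are available. The purely random
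case is $|\Lambda|=1$.

\begin{definition}[Environment]
An \defterm{environment} $P$ gives a probability distribution
$P(\cdot\mid\omega,\tau,\lambda)$ on $\Omega$, called a \emph{row}, for each
state $\omega$, execution type $\tau$ and $\lambda\in\Lambda$. For
$p\in(0,1]$, we denote by $\EE_p$ the set of environments in which every
entry is either 0 or at least $p$.
\end{definition}

Entries may be irrational, and $\EE_p$ is a compact subset of a Euclidean
space. In each round from a non-final configuration, the actor chooses an
execution, say of type $\tau$ and with result $\langle d',R'\rangle$. An
adversary then chooses $\lambda$, a state $\omega'$ is drawn from
$P(\cdot\mid\omega,\tau,\lambda)$, and the next configuration is
$\langle d',\omega',R'\rangle$. Both players see the whole history. The
actor \emph{succeeds} if a final configuration is reached.

Thus $P$ describes action effects as well as exogenous events. If the rows
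for $\mathsf{wait}$ leave the state unchanged, then waiting is useless, and
an actor with no other execution has failed. If they do change it, the
actor may wait for an event whenever it likes. This is more liberal than
the algorithm in \cite{desilva}, which idles only when nothing else is
possible.

\begin{definition}[Value]
For a function $W$ from configurations to $[0,1]$, let $\Phi^PW(c)=1$ if
$c$ is final. For any other $c=\langle d,\omega,R\rangle$, let
\[
\Phi^PW(c)=\max\,\min_{\lambda}\sum_{\omega'}
P(\omega'\mid\omega,\tau,\lambda)\,W(d',\omega',R'),
\]
where the maximum is over the allowed executions of $c$, with type $\tau$
and result $\langle d',R'\rangle$. Let $V^P_0$ be 1 on final configurations
and 0 elsewhere, and let $V^P_{n+1}=\Phi^PV^P_n$. The \defterm{value} is
the limit $V^P$ of this non-decreasing sequence.
\end{definition}

The number $V^P_n(c)$ is the largest probability of succeeding within $n$
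rounds that the actor can guarantee, and it is found by lookahead to depth
$n$. Since all branching is finite, $V^P=\Phi^PV^P$. The adversary can
therefore make $V^P$ a supermartingale, so no policy guarantees more than
$V^P(c)$. Hence $V^P(c)$ is the supremum of the success probabilities that
the actor can guarantee (see also \cite[Section~3]{bpa}). The same
definitions and remarks apply to depth-first acting and to $B=\infty$.

\begin{definition}[Horizon]
An integer $n\geq1$ is an $\eps$-\defterm{horizon} for $\DD,\Lambda,B$ and
$p$ if $V^P(c)\leq V^P_n(c)+\eps$ for all $P\in\EE_p$ and all $c\in X_B$.
\end{definition}

Lookahead gives lower bounds on the value, and the difficulty is to know
when to stop. Counting unfinished runs as successes gives the useless upper
bound 1, because the actor can wait forever or, like our rover, drive
forever.

\section{Properties of the Formalism}

In this section we show that a horizon exists and can be computed, and we
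then examine the hypotheses. Until the end of the proof of
Theorem~\ref{thm:main}, $B$ is finite and all configurations lie in $X_B$.

We write $\langle d,\omega,R\rangle\sqsubseteq\langle d,\omega,\hat R\rangle$
if $R$ is a subsequence of $\hat R$. Configurations with different networks
or states are incomparable. There are finitely many networks, states and
couples, so by Higman's lemma every infinite sequence $c_1,c_2,\ldots$ has
indices $i<j$ with $c_i\sqsubseteq c_j$. In particular, every set of
configurations has finitely many minimal elements. A function $W$ is
\emph{monotone} if $c\sqsubseteq\hat c$ implies $W(c)\leq W(\hat c)$.

The first lemma says that extra couples never prevent an execution, and
that a few couples suffice to explain any small part of its result.

\begin{lemma}\label{lem:sim}
\textit{(i)} If $c\sqsubseteq\hat c$ and $c$ has an execution with result
$\langle d',R'\rangle$, then $\hat c$ has an execution of the same type with
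a result $\langle d',\hat R'\rangle$ such that $R'$ is a subsequence of
$\hat R'$.

\textit{(ii)} Let $\hat c$ have an execution with result
$\langle d',\hat R'\rangle$, and let $L$ be a subsequence of $\hat R'$. Then
some $c\sqsubseteq\hat c$ with at most $|L|+1$ couples has an execution of
the same type with a result $\langle d',R'\rangle$ such that $L$ is a
subsequence of $R'$.
\end{lemma}
\begin{proof}
In Definition~\ref{def:exec}, whether an execution is allowed, and which
network it produces, depend only on $d$, $\omega$, and the chosen label,
method and couple. Apart from the couple appended by a reduction, each
couple in the result is the image of one old couple, and order is
preserved. The fate of an old couple that is not chosen depends only on the
couple itself, the data just listed, and whether it is older than the
chosen one.

For \textit{(i)}, fix an embedding of the couples of $c$ into those of
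$\hat c$, and make the corresponding choices in $\hat c$. For
\textit{(ii)}, keep only the chosen couple, if there is one, and the
couples whose images are used by $L$.
\end{proof}

Part \textit{(i)} is where jumps are used. In depth-first acting, an extra
couple can prevent the replacement of an older one. The lemma has the
following consequence for values.

\begin{proposition}\label{prop:wo}
For every environment $P$, the functions $V^P_n$ and $V^P$ are monotone,
and the set $\{V^P(c)\mid c\in X_B\}$ is well-ordered: it contains no
infinite strictly decreasing sequence.
\end{proposition}
\begin{proof}
The function $V^P_0$ is monotone, and $\Phi^P$ preserves monotonicity by
Lemma~\ref{lem:sim}\textit{(i)}. Limits preserve it too. If
$V^P(c_1)>V^P(c_2)>\cdots$, then any $i<j$ with $c_i\sqsubseteq c_j$
contradict monotonicity.
\end{proof}

For example, suppose our rover is blocked at $\nm{conf}$ in state
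$\nm{deployed}$, with $j\geq1$ couples that each hold $\{m_1,m_2\}$. Its
value is $1-2^{-(j+1)}$. These values accumulate at 1 from below.
Proposition~\ref{prop:wo} says that values never accumulate from above.

We would like to describe an upper bound on $V^P$ using finitely many
levels. Rounding to a fixed grid need not preserve the inequality
$\Phi^PW\leq W$, and small violations can add up over a long run. The next
lemma, which is the core of the paper, provides a rounding that preserves
the inequality exactly. It places the cuts between levels inside gaps of
the well-ordered set. A random step across a cut then has a definite size,
and a strictly concave rescaling turns that size into enough slack to pay
for the rounding.

\begin{lemma}[Rounding]\label{lem:round}
Let $A\subseteq[0,1]$ be well-ordered with $1\in A$, and let $p\in(0,1]$ and
$\eta\in(0,1/2]$. There exist $\gamma>0$ and a non-decreasing map
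$\psi:A\to\mathbb{Q}\cap[0,1]$ with finite range, with $\psi(1)=1$ and
$\psi(a)\leq a+\eta$ for all $a$, that have the following property. Suppose
$a,a_1,\ldots,a_k\in A$, and $p_1,\ldots,p_k\geq p$ have sum 1 and satisfy
$\sum_jp_ja_j\leq a$. Then either $\psi(a_j)=\psi(a)$ for all $j$, or
\[
\textstyle\sum_jp_j\psi(a_j)\leq\psi(a)-\gamma .
\]
\end{lemma}
\begin{proof}
Let $\kappa=\eta p/3$. We cut $A$ into blocks $A_1,A_2,\ldots$, starting
from the top. Suppose that $A'=A\setminus(A_1\cup\cdots\cup A_{i-1})$ is
non-empty. Let $u_i=\sup A'$. Let $g_1=1$, and for $i>1$ let
$g_i=\min(g_{i-1},\,l_{i-1}-u_i)$. Then define
\[
A_i=\{a\in A'\mid a>u_i-\kappa g_i^2\},\qquad l_i=\min A_i .
\]
If $g_i>0$, then $A_i$ is non-empty, and its minimum exists because $A$ is
well-ordered. If elements remain after this, then
$u_{i+1}\leq u_i-\kappa g_i^2<l_i$, so $g_{i+1}>0$ as well. The $l_i$ form a
strictly decreasing sequence in $A$. Hence the process exhausts $A$ after
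finitely many blocks $A_1,\ldots,A_r$. The $g_i$ are non-increasing, and for
$a\in A_h$ we have
\begin{align}
&l_h\leq a\leq l_h+\kappa g_h^2,\label{eq:width}\\
&a\leq l_i-g_{i+1}\quad\text{for all } i<h.\label{eq:gap}
\end{align}

Let $\varphi(x)=x+\eta x(1-x)$. It maps $[0,1]$ onto itself, its derivative
there lies in $[1/2,3/2]$, and
\begin{equation}\label{eq:taylor}
\varphi(y)=\varphi(x)+\varphi'(x)(y-x)-\eta(y-x)^2 .
\end{equation}
Define $\chi(a)=\varphi(l_h)$ for $a\in A_h$.

Take $a$, $a_j$ and $p_j$ as in the statement. Let $i$ be the least index
such that $A_i$ contains one of $a,a_1,\ldots,a_k$. If $A_i$ contains them
all, then $\chi$ is constant on them. Otherwise put $g=g_{i+1}$,
$b=\min(a,l_i)$ and $b_j=\min(a_j,l_i)$. We make three observations.
\begin{enumerate}
\item The average $\sum_jp_jb_j$ is at most $a$ and at most $l_i$, so it is
at most $b$.
\item For some $j$, exactly one of $a$ and $a_j$ lies in $A_i$. For this
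$j$, inequality \eqref{eq:gap} gives $|b_j-b|\geq g$.
\item We have $\chi(a_j)\leq\varphi(b_j)$ for all $j$, and
$\varphi(b)\leq\chi(a)+\frac32\kappa g^2$. Indeed, a point of $A_i$ is
truncated to exactly $l_i$. A point of $A_h$ with $h>i$ is not truncated,
and \eqref{eq:width} applies with $g_h\leq g$.
\end{enumerate}
Applying \eqref{eq:taylor} with $x=b$ and $y=b_j$, we obtain
\begin{align*}
\textstyle\sum_jp_j\chi(a_j)
&\leq\textstyle\sum_jp_j\varphi(b_j)\leq\varphi(b)-\eta pg^2\\
&\leq\chi(a)-\tfrac12\eta pg^2\leq\chi(a)-2\gamma,
\end{align*}
where $\gamma=\eta pg_r^2/4$.

It remains to normalise. The function $\tilde\chi=\chi+1-\chi(1)$ takes
values in $[0,1]$ and has $\tilde\chi(1)=1$. Since $1\in A_1$, inequality
\eqref{eq:width} gives $1-\chi(1)\leq\frac32\kappa\leq\eta/2$. Also
$\chi(a)\leq\varphi(a)\leq a+\eta/4$. Choose an integer $M\geq1/\gamma$, and
set $\psi=\lceil M\tilde\chi\rceil/M$. Then
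$\tilde\chi\leq\psi\leq\tilde\chi+\gamma$. Thus a slack of at least $\gamma$
survives, and $\psi(a)\leq a+3\eta/4+\gamma\leq a+\eta$. Finally, $\psi$ is
non-decreasing, constant on each block, and equal to 1 on $A_1$.
\end{proof}

We use this lemma to guess an upper bound and then check it by induction,
as optimistic value iteration does for finite systems \cite{ovi}. A
\defterm{table} is a finite set $T$ of pairs $(b,q)$, with $b\in X_B$ and
$q\in\mathbb{Q}\cap[0,1]$. It defines the monotone function
\[
W_T(c)=\max\big(\{0\}\cup\{q\mid(b,q)\in T,\ b\sqsubseteq c\}\big).
\]

\begin{definition}[Certificate]
Let $T$ be a table, let $K$ be the largest number of couples in a
configuration of $T$ (0 if $T$ is empty), and let $n\geq1$. The pair
$(T,n)$ is an $\eps$-\defterm{certificate} for $P$ if
\begin{itemize}
\item[(C1)] $\Phi^PW_T(c)\leq W_T(c)$ for every $c\in X_B$ with at most
$|\Omega|K+1$ couples; and
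\item[(C2)] $V^P_n(b)\geq q-\eps$ for every $(b,q)\in T$.
\end{itemize}
\end{definition}

A certificate involves finitely many inequalities. The next lemma shows
that it nevertheless controls the value of every configuration.

\begin{lemma}\label{lem:sound}
If $(T,n)$ is an $\eps$-certificate for $P$, then
$V^P(c)\leq W_T(c)\leq V^P_n(c)+\eps$ for all $c\in X_B$.
\end{lemma}
\begin{proof}
We first extend (C1) to every $\hat c\in X_B$. Final configurations have no
couples, so they are already covered. Let $\hat c$ be non-final, and
consider an execution that attains $\Phi^PW_T(\hat c)$, with result
$\langle d',\hat R'\rangle$. For each $\omega'$ with
$W_T(d',\omega',\hat R')>0$, choose an entry of $T$ that attains this
number, and an embedding of its couples into $\hat R'$. Together these
embeddings use a subsequence $L$ of length at most $|\Omega|K$.
Lemma~\ref{lem:sim}\textit{(ii)} gives a configuration
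$c\sqsubseteq\hat c$ that is covered by (C1), and an execution of $c$ of the
same type, whose result $\langle d',R'\rangle$ satisfies
$W_T(d',\omega',R')\geq W_T(d',\omega',\hat R')$ for all $\omega'$. Hence
\[
\Phi^PW_T(\hat c)\leq\Phi^PW_T(c)\leq W_T(c)\leq W_T(\hat c).
\]
By (C1), $W_T$ is 1 on final configurations, so $V^P_0\leq W_T$. Induction
gives $V^P_h\leq W_T$ for all $h$, and so $V^P\leq W_T$.

The second inequality is trivial if $W_T(c)=0$. Otherwise $W_T(c)=q$ for
some $(b,q)\in T$ with $b\sqsubseteq c$. Then
$q\leq V^P_n(b)+\eps\leq V^P_n(c)+\eps$, by (C2) and
Proposition~\ref{prop:wo}.
\end{proof}

Conversely, certificates always exist, and they can be chosen to tolerate
small changes in the probabilities.

\begin{lemma}\label{lem:exist}
For every $P\in\EE_p$ and $\eps\in(0,1)$, some pair $(T,n)$ is an
$\eps$-certificate for all $P'$ in a neighbourhood of $P$ in $\EE_p$.
\end{lemma}
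\begin{proof}
The range of $V^P$ contains 1, and it is well-ordered by
Proposition~\ref{prop:wo}. Apply Lemma~\ref{lem:round} to it with
$\eta=\eps/3$, and let $W=\psi\circ V^P$. This function is monotone and has
finitely many values, all rational. For each such value $q$, put $(b,q)$ in
$T$ for each minimal element $b$ of $\{c\mid W(c)\geq q\}$. Then $T$ is
finite and $W_T=W$.

Let $P'\in\EE_p$ have each row within $\ell_1$-distance less than
$\min(p,\gamma)$ of the corresponding row of $P$. The two rows then have
the same support. We show that $\Phi^{P'}W\leq W$. On final configurations,
$W=\psi(1)=1$. Take any execution of a non-final $c$. Since
$V^P=\Phi^PV^P$, there is a disturbance under which the $P$-expectation of
$V^P$ after this execution is at most $V^P(c)$. Apply the property in
Lemma~\ref{lem:round} to the outcomes that have positive probability.
Either $W$ equals $W(c)$ at all of them, or the $P$-expectation of $W$ is at
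most $W(c)-\gamma$. In both cases the $P'$-expectation of $W$ is at most
$W(c)$. This proves (C1) for $P'$.

Each $(b,q)\in T$ has $q\leq W(b)\leq V^P(b)+\eps/3$. As $T$ is finite, we
can choose $n\geq1$ with $V^P_n(b)\geq q-2\eps/3$ for all these pairs. The
number $V^{P'}_n(b)$ is obtained from the entries of $P'$ by finitely many
sums, products, maxima and minima, so it is continuous in $P'$. Hence (C2)
also holds near $P$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:main}
There is an algorithm that takes a ground domain $\DD$, a finite set
$\Lambda$, a finite size bound $B$, and rationals $p\in(0,1]$ and
$\eps\in(0,1)$, and returns an $\eps$-horizon for acting with jumps.
Consequently, given a ground tail-recursive domain and a rational
environment, the value of any initial configuration, with jumps and with no
size bound, can be computed to any desired precision.
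\end{theorem}
\begin{proof}
Enumerate all pairs $(T_1,n_1),(T_2,n_2),\ldots$ consisting of a table and
a positive integer. Let $O_i$ be the set of $P\in\EE_p$ for which
$(T_i,n_i)$ is an $\eps$-certificate. Conditions (C1) and (C2) are finitely
many inequalities between explicit terms, built from rationals and entries
of $P$ by sums, products, maxima and minima. We can therefore write
first-order formulas over the reals that define $\EE_p$ and each $O_i$.
Using Tarski's theorem, test for $h=1,2,\ldots$ whether
\[
\EE_p=O_1\cup\cdots\cup O_h .
\]
At the first success, return $n=\max(n_1,\ldots,n_h)$.

By Lemma~\ref{lem:exist}, the interiors of the sets $O_i$ relative to
$\EE_p$ cover $\EE_p$. Since $\EE_p$ is compact, the test eventually
succeeds. Each $P\in\EE_p$ then lies in some $O_i$ with $i\leq h$, and
Lemma~\ref{lem:sound} gives
$V^P\leq V^P_{n_i}+\eps\leq V^P_n+\eps$ on $X_B$.

For the last claim, number the initial labels from 1, take $B$ from
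Proposition~\ref{prop:tail}, and let $p$ be the least non-zero entry of $P$.
The bound never disallows an execution in a run from the initial
configuration $c$, so it does not affect the value. Return $V^P_n(c)$.
\end{proof}

The dependence on $p$ cannot be removed. If a loop retries an action that
works with probability $p$, its value is 1, but its probability of success
within $n$ rounds is at most $np$.

The next theorem shows that approximation becomes impossible without jumps,
and also without the size bound. It adapts the reduction in \cite{ey},
which stores the input of a probabilistic automaton on a call stack. In
part \textit{(a)} we store it in the untried methods. In both remaining
theorems of this section, $|\Lambda|=1$, the environment is rational, and
the state changes only through the action effects that we mention. The
action $\nm{nop}$ is always applicable, and $\nm{never}$ is never
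applicable.

\begin{theorem}\label{thm:gap}
Fix $\theta\in(0,1/2)$. In each of the following settings, no algorithm can
distinguish instances whose initial configuration has value above
$1-\theta$ from those where it has value at most $\theta$:
\begin{itemize}
\item[\textit{(a)}] depth-first acting in totally ordered tail-recursive
domains whose networks never have more than two tasks;
\item[\textit{(b)}] acting with jumps in totally ordered domains, with
$B=\infty$.
\end{itemize}
In particular, horizons cannot be computed in either setting.
\end{theorem}
\begin{proof}
Take a probabilistic automaton with states $Q$ and alphabet $\Sigma$. Let
$\Omega=Q\cup\{\nm{build}\}$, and start in state $\nm{build}$ with the single
task $\nm{Top}$. Actions $\nm{go}$ and $\nm{start}$ require $\nm{build}$,
and $\nm{start}$ moves to the automaton's initial state. For
$\sigma\in\Sigma$, action $\nm{read}_\sigma$ is applicable throughout $Q$
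and performs the automaton's random transition on $\sigma$. Action
$\nm{acc}$ requires an accepting state. By the gap theorem, it suffices to
make the value equal to the supremum of the acceptance probabilities of all
words.

For \textit{(a)}, take the following methods, with $\sigma$ ranging over
$\Sigma$:
\begin{align*}
\nm{Top}&\to\nm{go}\cdot G\mid\nm{acc}\cdot\nm{acc},\\
G&\to\nm{go}\cdot H_\sigma\mid\nm{start}\cdot\nm{never},\\
H_\sigma&\to\nm{go}\cdot G\mid\nm{read}_\sigma\cdot\nm{never}.
\end{align*}
Every couple holds all current labels, so a depth-first replacement must
use the newest couple that has an untried method. To succeed, the actor
must execute $\nm{start}$, and later install $\nm{acc}\cdot\nm{acc}$ from the
oldest couple. When $\nm{start}$ is executed, let $w$ list the letters
$\sigma$ of the untried methods $\nm{read}_\sigma\cdot\nm{never}$, newest
first. The actor can arrange any word $w$ while keeping
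$\nm{acc}\cdot\nm{acc}$ untried, and $w$ is fixed before any random
transition takes place.

After $\nm{start}$, a method beginning with $\nm{go}$ or $\nm{start}$ is
blocked at once, so no more reductions occur. A method
$\nm{read}_\sigma\cdot\nm{never}$ becomes blocked only after its first
action is executed. The automaton therefore reads exactly $w$ before
$\nm{acc}\cdot\nm{acc}$ can be installed, and the actor can succeed exactly
when $w$ is accepted.

For \textit{(b)}, take $\nm{Top}\to G\cdot\nm{acc}$ and
\[
G\to\nm{go}\cdot G\cdot\nm{read}_\sigma\mid\nm{start}\cdot\nm{nop}.
\]
The reductions before $\nm{start}$ choose an arbitrary word, which is then
read. Nothing is blocked before $\nm{acc}$ becomes primary, and by then no
couple has an untried method.
\end{proof}

Even when Theorem~\ref{thm:main} applies, it cannot be strengthened to
exact comparison with a threshold.

\begin{theorem}\label{thm:one}
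For acting with jumps in ground tail-recursive domains, with a partially
ordered initial network, it is undecidable whether the value is 1.
\end{theorem}
\begin{proof}
Take a reset machine with $k$ counters. The states in $\Omega$ are its
control states, its transitions, and two further states $\nm{end}$ and
$\nm{won}$. For each transition $e$, action $\nm{pick}_e$ requires the
source of $e$ and moves to $e$. Each of $\nm{inc}_i$, $\nm{dec}_i$ and
$\nm{reset}_i$ is applicable in the transitions $e$ that carry this
operation, and moves to the target of $e$. Action $\nm{stop}$ requires a
control state and moves to $\nm{end}$. Each $\nm{dec}_i$ is also applicable
in $\nm{end}$, where it moves to $\nm{won}$ with probability $1/2$ and
otherwise stays. Action $\nm{fin}$ requires $\nm{won}$. The methods are
\begin{align*}
F&\to\nm{pick}_e\cdot F\mid\nm{stop}\cdot F\mid\nm{fin}\cdot\nm{fin},\\
Z_i&\to\nm{nop}\cdot C_i\mid\nm{reset}_i\cdot Z_i,\\
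C_i&\to\nm{inc}_i\cdot U_i\mid\nm{fin}\cdot\nm{fin},\\
U_i&\to\nm{nop}\cdot C_i\mid\nm{dec}_i\cdot C_i .
\end{align*}
We start in the machine's initial control state, with the unordered tasks
$F,Z_1,\ldots,Z_k$. We claim that the value is the supremum of $1-2^{-s}$,
where $s$ ranges over the reachable sums of counter values. This is 1
exactly when the machine is unbounded.

Define the \emph{credit} of $i$ to be the number of couples in which
$\nm{dec}_i\cdot C_i$ is untried, plus one if $U_i$ or $\nm{dec}_i$ is
primary. Executing $\nm{inc}_i$ raises the credit by one, and nothing else
raises it. Executing $\nm{dec}_i$ lowers it by one. When $\nm{reset}_i$ is
primary, the credit is zero. This is because, among the couples descending
from the initial $Z_i$, those created by reducing $Z_i$ are the oldest, and
replacing one of them drops all the newer ones. By induction, the executed
transitions form a run of the machine in which each counter is at least its
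credit. If $\nm{stop}$ is executed when the counters sum to $s$, at most $s$
decrements can follow. Success requires $\nm{won}$, so it then has
probability at most $1-2^{-s}$.

Conversely, the actor can follow any run of the machine while keeping
credits equal to counters. It begins by reducing each $Z_i$ to
$\nm{nop}\cdot C_i$. It executes every $\nm{nop}$ at once, and uses $F$ to
pick transitions. To increment, it reduces $C_i$ to $\nm{inc}_i\cdot U_i$,
executes the action, and reduces $U_i$ to $\nm{nop}\cdot C_i$. To decrement
or reset, it reduces $C_i$ to $\nm{fin}\cdot\nm{fin}$, which is blocked. It
then jumps to the newest couple that holds the required method, and
executes that method's action. After a reset, it again reduces $Z_i$ to
$\nm{nop}\cdot C_i$. At the end of the run it executes $\nm{stop}$, and
decrements until it wins or has no credit left. In state $\nm{won}$, it
finishes $F$ and every $C_i$ with $\nm{fin}\cdot\nm{fin}$. This succeeds with
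probability $1-2^{-s}$.
\end{proof}

\section{An Algorithm for Near-Optimal Acting}

Because the horizon in Theorem~\ref{thm:main} is the same throughout
$\EE_p$, the actor does not need to know $P$. As with UPOM \cite{upom}, we
assume a simulator, which here returns an independent sample from any
requested row. Let $E$ be the number of entries of $P$.
Algorithm~\ref{alg:act} has two steps.

\begin{algorithm}[t]
\small
\caption{\textsf{Sense-Look-Act}$(c,\DD,\Lambda,B,p,\eps,\delta)$}
\label{alg:act}
\begin{algorithmic}[1]
\STATE $n:=$ an $(\eps/2)$-horizon, from Theorem~\ref{thm:main}
\STATE $\xi:=\eps/(4n|\Omega|)$
\STATE Sample each row at least $\ln(2E/\delta)/(2\xi^2)$ times
\STATE $\hat P:=$ the observed frequencies; $h:=n$
\WHILE{$c$ is not final}
\STATE Perform an execution attaining $\Phi^{\hat P}V^{\hat P}_{h-1}(c)$
\STATE Observe the new state and update $c$
\STATE $h:=h-1$ if $h>1$, and $h:=n$ otherwise
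\ENDWHILE
\end{algorithmic}
\end{algorithm}

\textbf{Step 1.} Before acting, the algorithm computes a horizon and
estimates the environment (lines 1 to 4). This does not depend on $c$, so
it can be done once for all configurations in $X_B$.

\textbf{Step 2.} The algorithm chooses each reduction, action, replacement
or wait by lookahead (lines 5 to 9). The depth counts down, since an actor
that always looked $n$ rounds ahead might postpone finishing forever.

The following theorem states that the resulting actor is nearly as good as
any other, including one that knows $P$. Given the horizon, the argument is
the usual simulation lemma \cite{ks}.

\begin{theorem}\label{thm:actor}
Let the inputs be as in Theorem~\ref{thm:main}, let $\delta\in(0,1)$ be
rational, and let $P\in\EE_p$. With probability at least $1-\delta$ over the
samples, the following holds for every $c\in X_B$ and every adversary:
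Algorithm~\ref{alg:act} succeeds from $c$ within $n$ rounds with probability
at least $V^P(c)-\eps$.
\end{theorem}
\begin{proof}
By Hoeffding's inequality and a union bound, with probability at least
$1-\delta$ every entry of $\hat P$ is within $\xi$ of the entry of $P$.
Assume that this holds. The expectations of a $[0,1]$-valued function under
corresponding rows then differ by at most $\beta=\eps/(4n)$. Induction on
$h$ gives two facts. First, $V^{\hat P}_h\geq V^P_h-h\beta$. Second, from any
configuration $c'$ with current depth $h$, the algorithm succeeds within
$h$ rounds with probability at least $V^{\hat P}_h(c')-h\beta$, whatever the
adversary does. Its success probability from $c$ is therefore at least
$V^P_n(c)-2n\beta=V^P_n(c)-\eps/2\geq V^P(c)-\eps$.
\end{proof}

\section{Discussion and Future Work}

In \cite{desilva}, jumps are shown to be needed when certain execution
traces are rewritten. Our results give them a larger role. In ground
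tail-recursive domains, an actor that may jump can compute how much
lookahead is enough, while taking all future recovery into account. An
actor that must recover depth-first cannot in general tell a nearly certain
success from a nearly certain failure. The reason is that with jumps an
untried method is only an option, whereas in depth-first recovery it must
be dealt with before any older alternative can be used.

Our procedure for computing the horizon is an exhaustive search, and we
have proved no bound on its running time or on the horizon. It would be
useful to have explicit bounds for totally ordered domains, and to build
tables from value iteration instead of enumerating them.
Lemma~\ref{lem:sound} lets a table be checked regardless of how it was
found. Theorem~\ref{thm:one} uses unordered tasks, so it leaves open whether
value 1 is decidable for totally ordered tail-recursive problems.

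The proof of Theorem~\ref{thm:main} uses the HTN semantics only through the
finiteness of networks and couples, and through Lemma~\ref{lem:sim}.
Lemma~\ref{lem:round} does not use it at all. These are the properties to
check when adding state-constraints, or the re-trying of methods proposed
in \cite{desilva}. Variables shared between untried methods, and an
unbounded backlog of arriving tasks, break the finiteness assumption and
would need further ideas.

\end{document}
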